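\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainresult}{(Main Result)}

\newcommand{\SW}{\mathit{SW}}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\Surp}{\mathit{Surp}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Supply Scaling and Dual Prices:\\
A Short Proof of a Logarithmic Revenue Guarantee\\ for XoS Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study static item pricing for buyers who have known XoS valuations and
arrive one at a time. Anshelevich and Sekar proved that there are prices whose
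revenue is an $O((\log m+\log k)^2)$-approximation to the optimum social
welfare, where $m$ is the number of goods and $k$ is the average supply. Their
algorithm is efficient when the arrival order is random or comes from a
polynomially bounded set.

We give a much shorter proof of their theorem, consisting of two inequalities
and a telescoping sum. The prices are read directly from primal and dual
solutions of the configuration LP with scaled-down supplies. The proof also
yields more. The factor improves to $3\log_2(mk)+14$, which is optimal up to a
constant against the welfare benchmark, and a single price vector, computed in
polynomial time from value, demand and XoS oracles, works for every arrival
order.
\end{abstract}

\section{Introduction}

Under \emph{static item pricing}, a seller announces one price for each good
and never revises it. Buyers then visit in some order, and each takes the
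bundle she likes best from the remaining stock. How much of the optimum social
welfare can the seller collect as revenue? The difficulty comes from limited
supply: an early buyer may pay very little for a few goods, and their absence
may cause a later buyer to give up a large purchase.

\medskip\noindent\textbf{Landscape of Revenue Guarantees.}
Suppose first that there is one copy of each of $m$ goods. Balcan, Blum and
Mansour~\cite{BBM} obtained a $2^{O(\sqrt{\log m\log\log m})}$-approximation for
subadditive buyers, and observed that a loss of $\Omega(\log m)$ is unavoidable.
For XoS buyers whose valuations are known to the seller, Anshelevich and
Sekar~\cite{AS} achieved $O(\log^2 m)$, and more generally $O(\log^2 K)$ when
there are $K=mk$ copies in total. We know of no later simplification or
improvement of their theorem.

Their proof, by \emph{item halving}, starts from an approximately optimal
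allocation and repeatedly simulates the mechanism. Depending on how much is
sold, it replaces the current allocation either by the outcome of the
simulation or by a reallocation of the unsold goods. A charging argument then
locates a round with high revenue. Since the prices depend on the simulated
orders, each arrival model needs its own treatment, and protecting against all
orders takes exponential time.

\subsection{Summary of Contributions}

We replace this construction by a formula for the prices.

\begin{mainresult}
For buyers with XoS valuations, given by value, demand and XoS oracles, item
prices can be computed in polynomial time whose revenue, for every arrival
order, is a $(3\log_2 K+14)$-approximation to the optimum social welfare.
\end{mainresult}

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Arrival order} & \textbf{Item halving~\cite{AS}} & \textbf{This paper}\\
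\hline
From a polynomial-size set & $O(\log^2K)$, poly-time & $O(\log K)$, poly-time\\
\hline
Random & $O(\log^2K)$, randomized poly-time & $O(\log K)$, poly-time\\
\hline
Fully adversarial & $O(\log^2K)$, exponential time & $O(\log K)$, poly-time\\
\hline
\end{tabular}
\caption{Ratio of optimum welfare to revenue for known XoS valuations. One
deterministic price vector gives all three entries of the last column.}
\end{table}

\noindent\emph{What makes the proof simpler.}
We bound the buyers' surplus from below using a primal LP solution and from
above using a dual solution. The prices are chosen so that subtracting the two
bounds leaves a lower bound on revenue, and a telescoping sum finishes the
argument. There is no simulation, recursion on allocations, rounding or
sampling. The only outside tools are LP duality and, for the running time, the
ellipsoid method. The algorithm of~\cite{AS} also relies on these, through the
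welfare algorithm of~\cite{DNS}.

The main result is Theorem~\ref{thm:main}. Section~\ref{sec:applying} recovers
the revenue theorems of~\cite{AS} with their explicit constants. It also shows
that the logarithm is necessary against the welfare benchmark, and that halving
our prices secures a constant fraction of the optimum welfare together with
logarithmic revenue.

\subsection{Related Work}

Both ingredients of our prices have earlier sources. Pricing a good by its
contribution to the XoS clauses of a benchmark solution, and bounding surplus
through the goods that never sell out, is the method of Feldman, Gravin and
Lucier~\cite{FGL} for welfare. It is also used in~\cite{AS}, and our
inequality~\eqref{eq:lower} is a fractional form of it. Taking dual prices from
the welfare LP along a sequence of reduced supplies goes back to Cheung and
Swamy~\cite{CS}, who treat envy-free pricing for single-minded buyers, and to
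Elbassioni, Fouz and Swamy~\cite{EFS}, whose seller may choose the buyers'
bundles.

The closest technique is that of D\"utting, Kesselheim and Lucier~\cite{DKL}.
For their subadditive prophet inequality they consider the LP value $f(q)$ at
supply $q$, post scaled dual prices, and telescope the differences
$f(q)-f(q^2)$. Our choice of scale follows the same pattern. The step we add is
to \emph{sum} the dual price and the XoS price, and to use dual feasibility as
an upper bound on the welfare that the mechanism itself produces. This
eliminates the surplus and gives a statement about revenue alone.

Like~\cite{AS}, we assume full information. The algorithms of~\cite{BBM} and of
Chakraborty, Huang and Khanna~\cite{CHK} need much less information and allow
subadditive buyers. The latter paper obtains $O(\log^2m)$ with prices that
change between buyers. It also shows that a single static price for all goods
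can lose a factor of $2^{\Omega(\sqrt{\log m})}$, even for known XoS
valuations.

\section{Model and Preliminaries}

There are $N$ buyers, indexed by $j$, and $m$ goods, indexed by $i$. Good $i$
has $k_i\ge1$ copies, and $K=\sum_ik_i=mk$. A bundle is a set of goods. For a
vector $z$ indexed by goods, we write $z(T)=\sum_{i\in T}z_i$. Logarithms are
to base two unless indicated otherwise.

Each valuation $v_j$ is \emph{XoS}, that is, a maximum of nonnegative additive
functions called clauses. Thus every bundle $T$ has a clause $a^{j,T}$ such
that
\[
a^{j,T}(T)=v_j(T)\qquad\text{and}\qquad
a^{j,T}(T')\le v_j(T')\quad\text{for every bundle }T'.
\]
We use the same oracles as~\cite{AS}. A \emph{value} query returns $v_j(T)$, an
\emph{XoS} query returns $a^{j,T}$, and a \emph{demand} query at prices $p$
returns a maximizer of $v_j(T)-p(T)$. Polynomial time means polynomial in $N$,
$m$ and the encoding lengths of the supplies and the (rational) values. The
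largest welfare $\sum_jv_j(S_j)$ of an allocation that respects the supplies is
denoted by $\SW(\OPT)$. It is an upper bound on the revenue of any pricing.

\subsection{The Sequential Mechanism}

The seller posts prices $p_i\ge0$. The model of~\cite{AS} also lets the seller
withhold copies, but we offer the full supply unless we say otherwise. Buyers
arrive one by one, and buyer $j$ takes a bundle $S_j$ maximizing her utility
$v_j(S_j)-p(S_j)$ among the goods still in stock. An \emph{outcome} is any
allocation that can arise in this way, under any arrival order and any
tie-breaking. For an outcome in which $s_i$ copies of good $i$ are sold, put
\[
\Rev=\sum_is_ip_i,\qquad
\Surp=\sum_j\bigl(v_j(S_j)-p(S_j)\bigr),\qquad
\SW=\Rev+\Surp .
\]

\subsection{The Configuration LP with Scaled Supply}

For $0<q\le1$, let $\LP(q)$ be the program on the left. Its dual is on the
right.
\[
\begin{aligned}
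\max\ \ &\textstyle\sum_{j,T}x_{j,T}\,v_j(T)\\
\text{s.t.}\ \ &\textstyle\sum_Tx_{j,T}\le1 &&\forall j,\\
&\textstyle\sum_j\sum_{T\ni i}x_{j,T}\le qk_i &&\forall i,\\
&x\ge0;
\end{aligned}
\qquad\qquad
\begin{aligned}
\min\ \ &\textstyle\sum_ju_j+q\sum_ik_iy_i\\
\text{s.t.}\ \ &u_j+y(T)\ge v_j(T) &&\forall j,T,\\
&u,y\ge0.
\end{aligned}
\]
Let $f(q)$ be their common optimal value. Clearly $f$ is nondecreasing and
$f(1)\ge\SW(\OPT)$. Let $V=\max_{i,j}v_j(\{i\})$, so that $V\le f(1)$. Since
$v_j(T)=a^{j,T}(T)\le V|T|$, the choice $u_j=0$, $y_i=V$ is dual feasible.
Hence
\begin{equation}\label{eq:small}
f(q)\le qKV\le qKf(1).
\end{equation}

The following standard fact is needed only for the running time.

\begin{fact}[see \cite{DNS,GLS}]\label{fact:lp}
Given value and demand oracles and a rational $q\in(0,1]$, one can compute in
polynomial time an optimal dual solution of $\LP(q)$ and an optimal primal
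solution with polynomially many nonzero entries.
\end{fact}

Indeed, a demand query at prices $y$ finds buyer $j$'s most violated dual
constraint, so the ellipsoid method solves the dual. The primal can then be
restricted to the bundles returned by these queries.

\section{Revenue Maximization via Supply Scaling for XoS Buyers}

\subsubsection*{Challenges and Techniques}

A price has two jobs. When a good sells out, its revenue should compensate for
the value that later buyers lose, and an XoS price $w_i$ does this. But buyers
may also reach high utility while purchasing very little. A dual price $y_i$
detects this behavior: an allocation can have welfare above $f(q)$ only by
using goods of substantial dual price. We therefore charge a multiple of
$w_i+y_i$, at a scale $q$ where $f(4q)$ is noticeably larger than $f(q)$.

\subsection{Supply Scaling Framework}

Let $\gamma=\lceil\log_4(6K)\rceil$, and for $0<q\le1/4$ define
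\[
\Delta(q)=(1-q)f(4q)-f(q).
\]

\begin{framed}
\noindent\textbf{Pricing Algorithm}
\begin{enumerate}
\item Let $q$ be the largest of $4^{-1},4^{-2},\dots,4^{-\gamma}$ for which
$\Delta(q)\ge f(1)/(2\gamma)$.
\item Take an optimal \emph{primal} solution $x$ of $\LP(4q)$, and set
$w_i=\frac1{k_i}\sum_j\sum_{T\ni i}x_{j,T}\,a^{j,T}_i$.
\item Take an optimal \emph{dual} solution $(u,y)$ of $\LP(q)$.
\item Post the prices $p_i=(w_i+y_i)/4$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:main}
For XoS buyers with value, demand and XoS oracles, the algorithm is well
defined and runs in polynomial time. Every outcome at its prices satisfies
\[
\Rev\ \ge\ \frac{f(1)}{6\gamma}\ \ge\ \frac{\SW(\OPT)}{3\log K+14}.
\]
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

We first show that Steps 2--4 earn at least $\Delta(q)/3$ at any scale $q$, and
then that Step 1 finds a scale. Note that $w\ge0$ and
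$\sum_ik_iw_i=\sum_{j,T}x_{j,T}v_j(T)=f(4q)$.

\begin{lemma}\label{lem:key}
Let $0<q\le1/4$, and let $p$ be given by Steps 2--4. Then every outcome at
prices $p$ has $3\Rev\ge\Delta(q)$.
\end{lemma}

\begin{proof}
Let $X$ be the set of goods that sell out. The other goods are in stock
throughout, so for every bundle $T$, buyer $j$ could have bought
$T\setminus X$. Her utility is therefore at least
\[
v_j(T\setminus X)-p(T\setminus X)\ \ge\ v_j(T)-a^{j,T}(T\cap X)-p(T).
\]
Multiply by $x_{j,T}$ and sum over $j$ and $T$. Utilities are nonnegative and
$\sum_Tx_{j,T}\le1$, so the result is a lower bound on $\Surp$. On the right,
the first terms sum to $f(4q)$. The second terms sum to
$\sum_{i\in X}k_iw_i$, which is at most $\sum_is_iw_i$ because $s_i=k_i$ on
$X$. The third terms sum to at most $4q\sum_ik_ip_i$, by the supply constraints
of $\LP(4q)$. Thus
\begin{equation}\label{eq:lower}
\Surp\ \ge\ f(4q)-\sum_is_iw_i-4q\sum_ik_ip_i .
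\end{equation}
In the other direction, sum the dual constraints $v_j(S_j)\le u_j+y(S_j)$ over
the buyers. Since $\sum_ju_j=f(q)-q\sum_ik_iy_i$, we get
\begin{equation}\label{eq:upper}
\Surp+\Rev\ \le\ f(q)+\sum_is_iy_i-q\sum_ik_iy_i .
\end{equation}
Subtracting \eqref{eq:lower} from \eqref{eq:upper} gives
\begin{equation}\label{eq:diff}
\Rev\ \le\ f(q)-f(4q)+\sum_is_i(w_i+y_i)+q\sum_ik_i(4p_i-y_i).
\end{equation}
As $4p_i=w_i+y_i$, the first sum equals $4\Rev$ and the second equals
$\sum_ik_iw_i=f(4q)$. So \eqref{eq:diff} reads $\Rev\le4\Rev-\Delta(q)$.
\end{proof}

\noindent\textbf{Choosing the Scale.}
We have $f(4^{-\gamma})\le f(1)/6$ by \eqref{eq:small}, and
$\sum_{t\ge1}4^{-t}=1/3$. Therefore
\[
\sum_{t=1}^{\gamma}\Delta(4^{-t})
=f(1)-f(4^{-\gamma})-\sum_{t=1}^{\gamma}4^{-t}f(4^{1-t})
\ \ge\ \Bigl(1-\frac16-\frac13\Bigr)f(1)=\frac{f(1)}2 .
\]
Some term is at least $f(1)/(2\gamma)$, so Step 1 succeeds, and
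Lemma~\ref{lem:key} gives $\Rev\ge f(1)/(6\gamma)$. Moreover
$6\gamma\le3\log(6K)+6\le3\log K+14$. Finally, the algorithm solves $\gamma+1$
linear programs using Fact~\ref{fact:lp}, and makes one XoS query for each
nonzero entry of $x$. \hfill$\qed$

\subsection{Applying the Framework}\label{sec:applying}

\subsubsection{Adversarial and Random Arrival Orders}

The main computational result of~\cite[Theorem~4.9]{AS} gives the factor
$\frac{4e}{e-1}\log^2K$ for all orders in a given set $\Pi$, in time polynomial
in $N$, $m$ and $|\Pi|$. For an order drawn from a distribution,
\cite[Theorem~4.10]{AS} gives the factor $\frac{8e}{e-1}\log^2K$ in
expectation, with high probability over the algorithm's samples. These
expressions are meaningful for $K\ge2$. The next statement contains both
results, including their constants in very small markets, and needs no access
to $\Pi$ or to the distribution.

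\begin{corollary}
For XoS buyers with the oracles above and $K\ge2$, one can compute in
polynomial time prices and supply limits under which every outcome has
$\Rev\ge\SW(\OPT)/(4\log^2K)$.
\end{corollary}

\begin{proof}
If $K\ge5$, then $\log K\ge2.3$, so $3\log K+14\le4\log^2K$ and
Theorem~\ref{thm:main} applies. If $K\in\{2,3,4\}$, offer only one copy of a
good attaining $V$, at price $V/2$. It is sold whenever $V>0$. The revenue is
$V/2\ge\SW(\OPT)/(2K)$ by \eqref{eq:small}, and $2K\le4\log^2K$ for these three
values of $K$.
\end{proof}

The usual harmonic example (compare~\cite{BBM,GHK}) shows that
Theorem~\ref{thm:main} is tight up to a constant against the welfare benchmark.
We verify this in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
For any supplies $k_1,\dots,k_m$, there are XoS buyers and an arrival order
such that $\SW(\OPT)\ge\ln K$, while all item prices and supply limits yield
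revenue at most $1$.
\end{proposition}

\subsubsection{Bicriteria Approximations}

In~\cite[Theorem~4.12]{AS}, depending on the instance, one obtains either
$O(\log^2K)$ for revenue and $O(1)$ for welfare, or $O(\log K)$ for both.
Halving our prices gives the better factor for each objective on every
instance. The proof reuses the inequalities above and appears in
Appendix~\ref{app:bicriteria}.

\begin{theorem}\label{thm:bicriteria}
In the setting of Theorem~\ref{thm:main}, every outcome at the prices
$(w_i+y_i)/8$ satisfies
\[
\Rev\ge\frac{\SW(\OPT)}{7\log K+33}
\qquad\text{and}\qquad
\SW\ge\frac{\SW(\OPT)}{128}.
\]
\end{theorem}

\section{Conclusion and Open Questions}

For known XoS valuations and adversarial arrivals, the worst-case ratio between
the optimum welfare and the revenue of static item prices is $\Theta(\log K)$.
Prices attaining this bound come from one primal and one dual solution of the
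configuration LP. Two questions raised in~\cite{AS} are not addressed by our
argument. One is the case of subadditive valuations, which need not have the
clauses used in \eqref{eq:lower}. The other is revenue maximization when the
seller knows only a distribution over the valuations, where welfare is in
general too strong a benchmark.

\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let buyers $1,\dots,K$ arrive in this order, with $v_j(T)=1/j$ for every
nonempty $T$. These valuations are unit-demand, and hence XoS. Giving each
buyer one copy yields welfare $\sum_{j\le K}1/j\ge\ln K$.

A buyer who makes a purchase pays exactly the lowest price among the goods in
stock. The stock only shrinks, so successive payments do not decrease. If $j$
is the last buyer to make a purchase, then there are at most $j$ payments, each
at most $1/j$. The revenue is therefore at most $1$. \hfill$\qed$

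\section{Proof of Theorem~\ref{thm:bicriteria}}\label{app:bicriteria}

Let $q=4^{-t}$ be the scale chosen in Step 1, and put $p_i=(w_i+y_i)/8$. The
derivation of \eqref{eq:lower}--\eqref{eq:diff} used only $p\ge0$, so these
inequalities still hold.

\medskip\noindent\textbf{Revenue.}
The first sum in \eqref{eq:diff} now equals $8\Rev$. The second is at most
$f(4q)$, because $4p_i-y_i\le w_i$. Hence
$7\Rev\ge\Delta(q)\ge f(1)/(2\gamma)$, and
$14\gamma\le7\log(6K)+14\le7\log K+33$.

\medskip\noindent\textbf{Welfare.}
Since $u\ge0$, we have $q\sum_ik_iy_i\le f(q)\le f(4q)$. Together with
$q\le1/4$, this gives
\[
4q\sum_ik_ip_i=\frac q2\sum_ik_iw_i+\frac q2\sum_ik_iy_i\le\frac58f(4q).
\]
Also $\sum_is_iw_i\le8\Rev$, so \eqref{eq:lower} implies
$8\SW\ge\Surp+8\Rev\ge\frac38f(4q)$. Step 1 chose the largest qualifying scale,
so $\Delta(4^{-r})<f(1)/(2\gamma)$ for $1\le r<t$. Thus
\[
f(1)-f(4q)=\sum_{r=1}^{t-1}\Bigl(\Delta(4^{-r})+4^{-r}f(4^{1-r})\Bigr)
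\le\frac{f(1)}2+\frac{f(1)}3 .
\]
It follows that $f(4q)\ge f(1)/6$, and so
$\SW\ge\frac3{64}\cdot\frac{f(1)}6\ge\SW(\OPT)/128$. \hfill$\qed$

\end{document}
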